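# Subquadratic Memory Cannot Beat Variance Reduction: Exact Limits for Every Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods are known to be optimal for strongly convex finite sums when components are accessed through gradient or proximal oracles. A program that has loaded a component can compute much more than that. We remove the oracle restriction. The algorithm chooses components adaptively, reads each one in full, and performs any computation on it. It is limited only to $o(d^2)$ bits of memory between visits. With $n$ components and condition number $\kappa$, it still needs
$$\Omega\Big(\frac{n\log(1/\varepsilon)}{\log(1+\sqrt{n/\kappa})}\Big)$$
visits, which matches methods that store $\mathcal O(d)$ numbers. On our hard quadratic ensemble we determine the optimal error exactly, for every order and every horizon, as $d\to\infty$. For large $n$ and $\kappa\to\infty$, the optimal convergence exponents of Shuffle Once, Random Reshuffling and independent sampling are in the ratio $2:(e-1):1$. We also obtain the trade-off between passes and buffer size, and prove that streaming least squares with subquadratic memory needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes, even on Gaussian rows.

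## 1 INTRODUCTION

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where $f_i$ is the loss on one example, batch or shard of data. The components are $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$ and denote the minimizer by $x^*$.

**Variance reduction and memory.** SAG, SAGA and Finito keep a table of $n$ vectors. SVRG and SARAH keep a constant number of vectors, but periodically compute a full gradient. Medyakov et al. (2025) avoid both costs by averaging gradients along a shuffled epoch. Their methods store $\mathcal O(d)$ numbers and use $\mathcal O(n\kappa\log(1/\varepsilon))$ gradients. At the other extreme, $d^2$ numbers suffice to solve a quadratic problem in one pass, by accumulating its Hessian.

**Order of the data.** Components may be sampled independently, permuted afresh in every epoch (Random Reshuffling, RR), permuted once (Shuffle Once, SO), or read cyclically. The guarantee of Medyakov et al. is the same for every sequence of permutations, so it does not rank these choices.

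**The question.** These trade-offs raise a basic question: *given a memory budget and an order of the data, what is the smallest error that any algorithm can reach?* Oracle lower bounds do not answer it. An algorithm holding a batch can factor its Hessian, sketch it, or encode it nonlinearly. We answer the question for all budgets $o(d^2)$ in high dimension.

## 2 BRIEF LITERATURE REVIEW

**Oracle complexity.** Katyusha (Allen-Zhu, 2018) uses $\mathcal O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradients. For $n\gg\kappa$, Hannah et al. (2018) improve this to $\mathcal O(n+n\log(1/\varepsilon)/\log(n/\kappa))$. Both methods store $\mathcal O(d)$ numbers. The matching lower bounds in Table 1 restrict how a component can be used. Woodworth and Srebro (2016) close their paper by discussing whether full access could help. Jin et al. (2025) study the trade-off between full gradients and the number of components kept for repeated queries.

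**Table 1. Lower bounds for smooth strongly convex sums.**

| Work | Restriction | Bound, divided by $\log(1/\varepsilon)$ |
|---|---|---|
| Lan and Zhou (2018) | span of gradients | $n+\sqrt{n\kappa}$ |
| Woodworth and Srebro (2016) | gradient and proximal oracles | $\sqrt{n\kappa}$ for $\kappa\gtrsim n$ |
| Hannah et al. (2018) | oblivious linear iterations | $n/\log(1+\sqrt{n/\kappa})$ |
| Arjevani and Shamir (2015) | span rule on each machine | $\sqrt\kappa$ rounds |
| **Theorem 4(a)** | $o(d^2)$ bits | $n/\log(1+\sqrt{n/\kappa})$ |
| **Theorem 4(b)** | $o(d^2)$ bits, stream with buffer $B\le\kappa$ | $\sqrt{\kappa/(B+1)}$ passes |

**Memory lower bounds.** Arjevani and Shamir (2015) also give a bound without a span rule, for a single round. Dagan et al. (2019) prove quadratic space bounds for streaming linear prediction. Sharan et al. (2019) show that regression with subquadratic memory needs $\Omega(d\log\log(1/\varepsilon))$ fresh samples, and ask whether such memory forces a polynomial dependence on the condition number. Theorem 5 proves this dependence, with the optimal exponent, for repeated passes over a fixed data set. It does not address their fresh-sample formulation.

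**Related techniques.** Algorithm 1 is expectation propagation with isotropic Gaussian messages (Minka, 2001). Its error recursion is a state evolution of the kind studied by Ma and Ping (2017) and Rangan et al. (2019). Celentano et al. (2020) prove that message passing is optimal among first-order methods in related models. Barnes et al. (2020) combine Fisher information with the van Trees inequality under communication constraints. The heat-flow identities (9) are standard for entropic interpolations (Léonard, 2017). Our new ingredient is Lemma 2, which makes state evolution a lower bound for arbitrary algorithms.

## 3 CONTRIBUTIONS

- **Optimality without an oracle.** With $o(d^2)$ bits, full access to the components and an adaptive order improve on the best $\mathcal O(d)$-memory methods by at most a constant factor (Theorem 4).
- **Exact error for every order.** On a random quadratic ensemble, a scalar recursion gives the optimal error among all such algorithms. A method with one gradient per visit and no full gradients attains it (Theorems 1 and 3).
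- **The value of shuffling.** On this ensemble the cyclic order is best at every horizon. We compute the loss incurred by RR and by independent sampling (Theorem 2).
- **Streams.** We determine the trade-off between passes and buffer size up to logarithms (Theorem 4), and prove a non-asymptotic pass bound for least squares (Theorem 5).

## 4 ASSUMPTIONS

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $n\ge2$ and $\kappa>1$.

**Assumption 2 ($S$-bit algorithm).** The algorithm has free access to a random string $\omega$ independent of the problem. At visit $t=1,\dots,T$ it chooses an index $i_t$ as a function of $(\omega,M_1,\dots,M_{t-1})$. It then writes a state $M_t\in\{0,1\}^S$, which is any measurable function of these variables and of the whole function $f_{i_t}$. The output $\hat x$ is a function of $(\omega,M_1,\dots,M_T)$.

We call $\pi=(i_1,\dots,i_T)$ the *order* and $\tau=(M_1,\dots,M_T)$ the *transcript*. Allowing access to all earlier states only strengthens the lower bounds.

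**The ensemble.** Let $x^\circ,z_1,\dots,z_n$ be standard Gaussian vectors in $\mathbb R^d$. Let $\Pi_1,\dots,\Pi_n$ be uniformly random orthogonal projections of rank $\lfloor\alpha d\rfloor$. All are independent. Put $\eta=n/(\kappa-1)$ and
$$y_j=\Pi_j(x^\circ+\sqrt\eta\,z_j),\qquad f_j(x)=\frac{L-\mu}2\|\Pi_jx-y_j\|^2+\frac\mu2\|x\|^2.\tag{2}$$
Assumption 1 always holds. Up to an additive constant, $f/\mu$ is the negative log-posterior of $x^\circ$. Hence $x^*$ is the posterior mean of $x^\circ$.

Unless stated otherwise, $\alpha$ is chosen as follows:
$$\nu=2\operatorname{arsinh}\frac{n\sqrt\kappa}{(\kappa-1)\sqrt{n-1}},\qquad\lambda=e^{-\nu},$$
$$p=\frac{1+\lambda}{2(1+\frac\eta{n-1})},\qquad q=\frac{1+\lambda}{2(1+\eta)},\qquad\alpha=\frac p{p+(n-1)q}.\tag{3}$$
For $\kappa\ge2$ we have $\nu=\Theta(\log(1+\sqrt{n/\kappa}))$. In limits as $d\to\infty$, the parameters $n,\kappa,T$ stay fixed.

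## 5 ALGORITHM AND CONVERGENCE ANALYSIS

### 5.1 A table method without full gradients

The method stores, for each component, an estimate $m_j$ and a weight $\rho_j$. It evaluates $\nabla f_j$ at a weighted average that leaves out the entry of $j$ itself. Define the increasing concave function
$$G(V)=\frac{\alpha V}{1-\alpha+\eta V}.$$

> **Algorithm 1.** Initialize $m_j=0$ and $\rho_j=0$ for all $j$. For $t=1,\dots,T$, with $j=i_t$:
>
> 1. $V=1+\sum_{i\ne j}\rho_i$ and $c=V^{-1}\sum_{i\ne j}\rho_im_i$.
> 2. $m_j=c-\dfrac{\nabla f_j(c)-\mu c}{\alpha(L-\mu)}$ and $\rho_j=G(V)$.
> 3. $R_t=1+\sum_i\rho_i$ and $x^t=R_t^{-1}\sum_i\rho_im_i$.

The weights depend on the order but not otherwise on the data. Let $\rho_*$ be the positive solution of $\rho=G(1+(n-1)\rho)$. Set $R_0=1$, $R_*=1+n\rho_*$, and
$$e_T(\pi)=\frac1{R_T}-\frac1{R_*}.\tag{4}$$

We first measure the distance to the planted vector.

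**Lemma 1.** *For every fixed order, $\|x^T-x^\circ\|^2/d\to1/R_T$ in $L^1$ on the ensemble (2). An implementation with $\mathcal O(nd\log d)$ bits changes each iterate by $o(d)$ in expected squared norm.*

This leads to the optimization error.

**Theorem 1.** *For every fixed order, $\mathbb E\|x^T-x^*\|^2/d\to e_T(\pi)$. Moreover, $\mathbb E\|x^*-x^\circ\|^2/d\to1/R_*$ and $\mathbb E\|x^*\|^2/d\to e_0$.*

### 5.2 Comparison of orders

Section 6 shows that no algorithm with $o(d^2)$ bits improves on $e_T(\pi)$. The next theorem therefore compares the orders themselves.

**Theorem 2.** *(a) For every $T$, the cyclic order minimizes $e_T(\pi)$. SO gives the same value.*

*(b) For fixed $n$ and $\kappa\to\infty$, almost surely*
$$c_n\nu-\mathcal O_n(\nu^2)\le\liminf_{T\to\infty}\frac nT\ln\frac1{e_T}\le\limsup_{T\to\infty}\frac nT\ln\frac1{e_T}\le c_n\nu,$$
*where*
$$c_n=\begin{cases}2&\text{for the cyclic order and SO},\\[1mm] \frac{n-1}n\Big[\big(\frac n{n-1}\big)^n-1\Big]&\text{for RR},\\[1mm] 1&\text{for independent uniform sampling}.\end{cases}$$

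The constant for RR tends to $e-1$ as $n\to\infty$. The proofs are in Appendix B.

## 6 LOWER BOUNDS

### 6.1 Information carried by one component

Fix $\omega$ and a deterministic order. The event that the transcript equals $\tau$ has an indicator of the form $\prod_j\chi_j^\tau(\Pi_j,y_j)$, where $\chi_j^\tau$ checks the states written during visits to $j$. Thus
$$\mathbb P(\tau\mid x^\circ=w)=\prod_ja_j^\tau(w),\qquad a_j^\tau(w)=\mathbb E\,\chi_j^\tau\big(\Pi_j,\Pi_j(w+\sqrt\eta z_j)\big).$$
The Fisher information per coordinate contributed by component $j$ is
$$J_j=\frac1d\,\mathbb E\|\nabla\ln a_j^\tau(x^\circ)\|^2.$$
It changes only when $j$ is visited.

Component $j$ cannot detect a shift of $x^\circ$ along $\ker\Pi_j$, and a short transcript cannot say where that kernel lies. Together, these facts limit $J_j$ in terms of what the other components have already revealed.

**Lemma 2.** *Let $\eta>0$ and $\alpha\in(0,1)$ be arbitrary, with $\alpha d$ an integer and $d\ge3$. For a universal constant $C$, put*
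$$\beta=\frac{C\,TS}{\alpha(1-\alpha)^3d^2}.$$
*After any number $t\le T$ of visits, for every $j$ and every $s\in[0,\eta)$,*
$$J_j\le\frac{\alpha V}{1-\alpha+sV}+\frac\beta{\eta-s},\qquad V=1+\sum_{i\ne j}J_i.$$

When $\beta$ is small and $s$ is close to $\eta$, this is the weight update of Algorithm 1.

**Lemma 3.** *In the setting of Lemma 2, every $S$-bit algorithm with a fixed order satisfies*
$$\frac1d\,\mathbb E\|\hat x-x^\circ\|^2\ge\frac1{(1+n\delta)R_T},\qquad\delta=\frac{2\sqrt\beta+\beta}\eta.$$

### 6.2 Arbitrary algorithms

Lemma 3 is asymptotically attained. This exactness lets us extend it to orders that depend on the data.

**Theorem 3 (Exact lower bound).** *On the ensemble (2), every algorithm satisfying Assumption 2 with $S=o(d^2)$ obeys*
$$\frac1d\,\mathbb E\|\hat x-x^*\|^2\ge\mathbb E\,e_T(\pi)-o(1),$$
*where $\pi$ is its possibly random and adaptive order.*

Hence Algorithm 1 with the cyclic order is asymptotically optimal on (2) among all algorithms with subquadratic memory.

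For the worst-case consequences we also consider a *buffered stream*. The components arrive in the order $1,\dots,n$, for $P$ passes. The algorithm may retain $B$ of those that have arrived, outside its $S$-bit state. Each visit is to the current component or to one buffered component. Buffering decisions may depend on the data.

**Theorem 4 (Complexity).** *Fix $n\ge2$, $\kappa\ge3$, $T$, and $\varepsilon\le(n\kappa)^{-C}$, where $C$ is a sufficiently large universal constant. Suppose that, for arbitrarily large $d$, an algorithm with $T$ visits and $S=o(d^2)$ bits achieves*
$$\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$$
*on every quadratic problem satisfying Assumption 1.*

*(a) Then*
$$T=\Omega\Big(\frac{n\log(1/\varepsilon)}{\log(1+\sqrt{n/\kappa})}\Big).$$

*(b) If the algorithm works on a buffered stream and $n\ge4(B+1)$, then*
$$P=\Omega\Big(\frac{\log(1/\varepsilon)}{\log(1+\sqrt{(B+1)/\kappa})}\Big).$$

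Part (a) matches Katyusha for $\kappa\ge n$ and Hannah et al. (2018) for $\kappa\le n$. Part (b) is matched up to logarithms by accelerated proximal point with SVRG, using $\widetilde{\mathcal O}(B)$ sampled components per subproblem (see Jin et al., 2025, Section 1.1).

For $B=0$, part (b) gives $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes. So a guarantee that holds for every permutation, as that of Medyakov et al. does, cannot beat accelerated descent with full gradients.

### 6.3 Least squares, row by row

The last result has explicit thresholds and allows the condition number to grow with $d$.

**Theorem 5 (Streaming regression).** *There are universal constants $c,C>0$ such that the following holds. Let $0<\gamma\le1/2$, $0<\varepsilon<1$ and $d\ge C/\gamma^2$, with $(1+\gamma)d$ an even integer. Let $A\in\mathbb R^{(1+\gamma)d\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let $b=Ax^\circ+\sigma\xi$, where $x^\circ,\xi$ are independent standard Gaussian vectors and $\sigma^2=\gamma\varepsilon^2/200$.*

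*Suppose an algorithm with $S$ bits of memory makes $P$ passes over the rows of $(A,b)$ and, with probability at least $2/3$, returns $\hat x$ with $\|\hat x-x_{\rm LS}\|\le\varepsilon\|x_{\rm LS}\|$, where $x_{\rm LS}$ is the least-squares solution. Then*
$$PS>c\,\gamma\varepsilon^2d^2\qquad\text{or}\qquad P\ge\frac1{5\gamma}\ln\frac\gamma{320\,\varepsilon^2}.$$

With high probability, $A^\top A$ has condition number $\mathcal O(\gamma^{-2})$. For $\varepsilon\le\gamma/320$, the second bound therefore matches Chebyshev iteration. The rows are exchangeable, so the theorem also covers SO.

As an example, take $0<\zeta<1$, $\gamma\asymp d^{-\zeta/3}$ and $\varepsilon^2=\gamma/1000$. Then memory $d^{2-\zeta}$ forces $\Omega(d^{\zeta/3})$ passes. The proofs for this section are in Appendix C.

## 7 CONCLUSION

For strongly convex finite sums in high dimension, the optimality of variance reduction follows from a memory bound alone. Between $\mathcal O(d)$ numbers and $o(d^2)$ bits, extra memory and arbitrary computation change the complexity by at most a constant factor.

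The results have three limits. The exact constants and the guarantee for Algorithm 1 concern the ensemble (2), not the worst case. Theorems 3 and 4 keep $n$ and $T$ fixed as $d$ grows, so the components model batches of data. Theorem 5 treats single rows, but requires the same order in every pass. A bound for rows that are reshuffled in each pass remains open.

---

## A GENERAL INEQUALITIES

Write $\overline{\operatorname{tr}}=\operatorname{tr}/d$. A word $j_1\dots j_k$ is *reduced* if adjacent letters differ.

**(Haar)** Let $\Pi$ be a uniformly random projection of rank $\alpha d$, with $d\ge3$. For every symmetric $M$,
$$\mathbb E\exp\operatorname{tr}\big(M(\Pi-\alpha I)\big)\le\exp(C_0\|M\|_F^2/d).$$
This is sub-Gaussian concentration on the special orthogonal group (Meckes, 2019, Chapter 5), applied to the $2\|M\|_F$-Lipschitz map $O\mapsto\operatorname{tr}(MO\Pi_0O^\top)$.

**(Free)** Let $Q_j=I-\Pi_j/\alpha$ in the ensemble (2). For each nonempty reduced word, $\overline{\operatorname{tr}}(Q_{j_1}\cdots Q_{j_k})\to0$ in probability. Convergence of the mean is asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006). The same concentration gives convergence in probability.

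**(Gauss)** Let $A\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/d)$ entries. Each of the bounds
$$\sigma_{\max}(A)\le\sqrt{k/d}+1+t,\qquad\sigma_{\min}(A)\ge\sqrt{k/d}-1-t$$
holds with probability at least $1-e^{-dt^2/2}$ (Davidson and Szarek, 2001). For $k\ge d+2$, the inverse Wishart mean gives $\mathbb E\operatorname{tr}(A^\top A)^{-1}=d^2/(k-d-1)$.

**(Pyth)** Since $x^*$ is the posterior mean in (2), every algorithm satisfies
$$\mathbb E\|\hat x-x^\circ\|^2=\mathbb E\|\hat x-x^*\|^2+\mathbb E\|x^*-x^\circ\|^2.$$

## B THE TABLE METHOD

### B.1 The weights

Let $\ell_1\ell_2\dots$ be a random reduced word: $\ell_1$ is uniform, and each later letter is uniform among the $n-1$ admissible ones. Let $N_T$ be the largest $k$ such that $\ell_1\dots\ell_k$ is a subsequence of $i_1\dots i_T$. We write $\mathbb E_\ell$ for expectation over this word.

**Lemma 4.** *(i) With $V_*=1+(n-1)\rho_*$, we have $(n-1)G'(V_*)=\lambda$ and $R_*\le4/(1-\lambda)$.*

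*(ii) The weights stay in $[0,\rho_*]$. They converge to $\rho_*$ if every index is visited infinitely often.*

*(iii) For every order,*
$$\frac{e_T}{e_0}\ge\frac{1-\lambda}4\,\lambda^{\mathbb E_\ell N_T},\qquad\mathbb E_\ell N_T\le1+\frac{2T}n.$$

*Proof.* (i) By the definition of $\nu$,
$$\frac{(1+\lambda)^2}{4\lambda}=\cosh^2\frac\nu2=(1+\eta)\Big(1+\frac\eta{n-1}\Big).$$
Hence $pq=\lambda$. Put $k=(q+\frac p{n-1})^{-1}$, so that $(n-1)\alpha=kp$ and $1-\alpha=kq$. The identity
$$p\Big(1+\frac\eta{n-1}\Big)+q(1+\eta)=1+pq$$
rearranges to $(1-p)(1-q)=\eta/k$. For $V=1/(1-p)$ this gives $1-\alpha+\eta V=k$, and so $(n-1)G(V)=pV=V-1$. Therefore $V_*=1/(1-p)$ and
$$(n-1)G'(V_*)=\frac{(n-1)\alpha(1-\alpha)}{k^2}=\lambda.$$
Finally, $R_*\le2V_*$ and $p\le(1+\lambda)/2$.

(ii) The map $\Phi(\rho)=G(1+(n-1)\rho)$ is increasing and concave, with $\Phi(0)>0$. It preserves $[0,\rho_*]$, and its iterates from $0$ increase to $\rho_*$. If all weights are at least $\rho$, every later weight is at least $\Phi(\rho)\ge\rho$. Apply this each time all entries have been rewritten.

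(iii) Let $\delta_j=1-\rho_j/\rho_*$, initially $1$. By concavity of $G$, a visit to $j$ gives
$$\delta_j^{\rm new}\ge\frac\lambda{n-1}\sum_{i\ne j}\delta_i.\tag{5}$$
Unroll (5) backward from time $T$, starting at a uniform index. Whenever the current index is visited, we gain a factor $\lambda$ and move to a uniform other index. The number of moves has the law of $N_T$, because reversal preserves the uniform law on reduced words of each length. Thus
$$\frac1n\sum_j\delta_j\ge\mathbb E_\ell\lambda^{N_T}\ge\lambda^{\mathbb E_\ell N_T}.$$
Since $e_T/e_0=R_T^{-1}\cdot\frac1n\sum_j\delta_j$, the first claim follows from (i).

For the second claim, match the word greedily. Rank the admissible next letters by their next occurrence, placing absent letters last. The ranks $K_1,K_2,\dots$ of the chosen letters are independent. They are uniform on $\{1,\dots,n-1\}$, except that $K_1$ is uniform on $\{1,\dots,n\}$. Each waiting time is at least the corresponding rank, so
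$$N_T\le N'=\max\{k:K_1+\dots+K_k\le T\}.$$
Wald's identity gives $\frac n2\,\mathbb E(N'+1)\le T+n$. ∎

### B.2 Proof of Lemma 1

Let $\mathcal W_0$ be the multiples of $x^\circ$. For $j\ge1$, let $\mathcal W_j$ consist of the finite linear combinations of
$$Q_{j_1}\cdots Q_{j_k}x^\circ\qquad\text{and}\qquad Q_{j_1}\cdots Q_{j_{k-1}}\Pi_{j_k}z_{j_k},$$
over nonempty reduced words with $j_1=j$. All coefficients are independent of $d$. Note that $Q_j\mathcal W_i\subset\mathcal W_j$ for $i\ne j$.

We claim that vectors from different classes have inner product $o(d)$ in $L^1$. Given the projections, the normalized inner product of two generators has variance $\mathcal O(1/d)$. Its conditional mean is bounded, and there are three cases.

- If the Gaussian vectors differ, the mean is zero.
- If both are $x^\circ$, the mean is $\overline{\operatorname{tr}}\,W$ for a nonempty reduced product $W$.
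- If both are $z_l$, the mean is $\overline{\operatorname{tr}}(\Pi_lW)=\alpha\overline{\operatorname{tr}}\,W-\alpha\overline{\operatorname{tr}}(Q_lW)$, where $W$ is a nonempty reduced product that does not begin with $Q_l$.

The claim follows from (Free).

We now show by induction that each visited entry satisfies $m_j-x^\circ\in\mathcal W_j$ and $\|m_j-x^\circ\|^2/d\to1/\rho_j$ in $L^1$. At a visit to $j$,
$$h:=c-x^\circ=\frac1V\Big(-x^\circ+\sum_{i\ne j}\rho_i(m_i-x^\circ)\Big),$$
so $\|h\|^2/d\to1/V$. The update is $m_j=c+(y_j-\Pi_jc)/\alpha$, which gives
$$m_j-x^\circ=Q_jh+\frac{\sqrt\eta}\alpha\,\Pi_jz_j\in\mathcal W_j.$$
The matrix $Q_j^2-\frac{1-\alpha}\alpha I$ is a multiple of $Q_j$, and $Q_j\Pi_j$ is a multiple of $\Pi_j$. By the claim, $h$ is asymptotically orthogonal to both $Q_jh$ and $\Pi_jz_j$. Therefore
$$\frac{\|m_j-x^\circ\|^2}d\to\frac{1-\alpha}{\alpha V}+\frac\eta\alpha=\frac1{G(V)}.$$
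The computation for $h$, with all entries included, gives $\|x^T-x^\circ\|^2/d\to1/R_T$.

For the implementation, round each coordinate of $m_j$ to a multiple of $1/d$ in $[-d,d]$. Given the projections, the exact coordinates are centered Gaussians with bounded variance. Each rounding thus adds $o(d)$ in expected squared norm. These errors pass through finitely many affine maps with bounded Lipschitz constants. ∎

### B.3 Proof of Theorem 1

By Lemma 1 and (Pyth), it suffices to prove $\mathbb E\|x^*-x^\circ\|^2/d\to1/R_*$. We use Lemma 3, whose proof does not depend on this theorem.

Run Algorithm 1 in the cyclic order. Up to rounding, $(x^t+x^{t-1})/2$ is a function of the transcript at time $t$. Lemma 3 and the parallelogram law give
$$\limsup_{d\to\infty}\frac{\mathbb E\|x^t-x^{t-1}\|^2}d\le\frac2{R_{t-1}}-\frac2{R_t}.\tag{6}$$
The right side tends to zero as $t\to\infty$, by Lemma 4(ii).

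At a visit to $j$ we have $x^t=c+(y_j-\Pi_jc)/(1+\eta V)$. Consequently,
$$\frac{y_j-\Pi_jx^t}\eta=V(x^t-c)=\rho_j(m_j-x^t).$$
Let $T\ge n$ and let $t_j>T-n$ be the last visit to $j$. Summing these identities over $j$ yields
$$\Big(I+\frac1\eta\sum_j\Pi_j\Big)(x^T-x^*)=\sum_j\Big(\frac{\Pi_j}\eta-\rho_jI\Big)(x^T-x^{t_j}).$$
Together with (6), this shows that $\limsup_d\mathbb E\|x^T-x^*\|^2/d\to0$ as $T\to\infty$. Since $R_T\to R_*$, Lemma 1 and (Pyth) finish the proof. ∎

### B.4 Proof of Theorem 2

(a) The weight written at time $t$ by the cyclic order satisfies
$$r_t=G(1+r_{t-1}+\dots+r_{t-n+1}),\qquad r_t=0\text{ for }t\le0.$$
By induction, $r_t$ is nondecreasing. In any order, the nonzero table entries were written at distinct times. A second induction shows that the weight written at time $t$ is at most $r_t$. Hence $R_T\le1+r_T+\dots+r_{T-n+1}$, with equality for the cyclic order. SO is a relabeling of that order.

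(b) We first find the law of $N_T$, averaging over both the word and the order.

- Under independent sampling, $N_T$ is binomial with parameters $(T,1/n)$.
- Under RR, the numbers of matches in successive epochs are independent and identically distributed. A permutation contains $\binom nk$ of the $n(n-1)^{k-1}$ reduced words of length $k$. The mean per epoch is therefore $\sum_{k\ge1}\binom nk/(n(n-1)^{k-1})=c_n$.
- Under the cyclic order, the waiting times are exactly the ranks $K_i$. After the first, they have mean $n/2$.

In all cases $nN_T/T\to c_n$ almost surely. Bounded convergence and Lemma 4(iii) give the upper bound on the exponent.

For the lower bound, fix $\nu'\in(0,\nu)$ and put $\lambda'=e^{-\nu'}$. Almost surely the weights converge to $\rho_*$. From some time on, (5) then holds in the reverse direction with $\lambda'$ in place of $\lambda$. Comparison with the linear recursion gives $e_T\le C'\,\mathbb E_\ell e^{-\nu'N_T}$, where $C'$ is finite and may depend on the order.

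It remains to show that, on average over the order,
$$\mathbb E\,e^{-\nu'N_T}\le C_n(T+1)\exp\Big(-\big(c_n\nu'-\mathcal O_n(\nu'^2)\big)\frac Tn\Big).\tag{7}$$
For independent sampling and RR, apply $e^{-x}\le1-x+x^2/2$ to each epoch. For the cyclic order, choose $\vartheta$ with $\mathbb Ee^{\vartheta K_2}=e^{\nu'}$, so that $\vartheta=2\nu'/n-\mathcal O_n(\nu'^2)$. Chernoff's bound gives $\mathbb P(N_T\le k)\le e^{\vartheta n+\nu'k-\vartheta T}$. Multiplying by $e^{-\nu'k}$ and summing over $k\le T$ gives (7).

Markov's inequality and the Borel–Cantelli lemma turn (7) into an almost sure bound with the same exponent. Now let $\nu'\uparrow\nu$. ∎

## C LOWER BOUNDS

### C.1 Proof of Lemma 2

We discard transcripts of probability zero and usually omit the superscript $\tau$. Let $\varphi$ be the standard Gaussian density. Let $\mathsf H_s$ denote convolution with $\mathcal N(0,sI)$.

**Step 1: the scores are orthogonal.** Running the algorithm with a separate center $w_i$ for each component shows that
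$$\sum_\tau\prod_ia_i^\tau(w_i)=1\qquad\text{for all }w_1,\dots,w_n.$$
Differentiate in one variable, or in two distinct variables, and then set every $w_i=x^\circ$. This shows that $x^\circ$ and the vectors $\nabla\ln a_i(x^\circ)$ are pairwise orthogonal in $L^2$. In particular,
$$\mathbb E\Big\|\nabla\ln\Big(\varphi\prod_ia_i\Big)(x^\circ)\Big\|^2=d\Big(1+\sum_iJ_i\Big).\tag{8}$$

**Step 2: interpolation along the noise of component $j$.** Write $\Pi=\Pi_j$. Realize $\sqrt\eta z_j$ as the value $W_\eta$ of a Brownian motion, and put $X_s=x^\circ+W_s$. Define
$$a_s(w;\Pi)=\mathbb E_z\,\chi_j\big(\Pi,\Pi(w+\sqrt{\eta-s}\,z)\big),\qquad a_s(w)=\mathbb E_\Pi\,a_s(w;\Pi),$$
$$b_s=\mathsf H_s\Big(\varphi\prod_{i\ne j}a_i\Big).$$
The triple $(\Pi,\tau,X_s)$ has density $a_s(w;\Pi)b_s(w)$ with respect to the uniform law of $\Pi$, counting measure and Lebesgue measure. The pair $(\tau,X_s)$ has density $a_sb_s$. Set
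$$u=\nabla\ln a_s,\qquad v=\nabla\ln b_s,\qquad g=u+v,$$
$$U(s)=\frac{\mathbb E\|u\|^2}d,\qquad V(s)=\frac{\mathbb E\|v\|^2}d,$$
with all fields evaluated at $X_s$. By Step 1, $U(0)=J_j$ and $V(0)=1+\sum_{i\ne j}J_i$.

For $0<s<\eta$, both $a_s$ and $b_s$ are Gaussian convolutions of bounded, nonnegative, nonzero functions. They are positive, and the derivatives of their logarithms grow at most polynomially in $w$, locally uniformly in $s$. Moreover, $a_s\le1$ and $b_s\le\mathsf H_s\varphi$. This justifies the differentiations and integrations by parts below.

We have $a_0=\mathsf H_sa_s$ and $b_s=\mathsf H_sb_0$, and $\mathsf H_s$ is self-adjoint. Therefore
$$\mathbb E\langle u,v\rangle=\sum_\tau\int\langle\nabla a_s,\nabla b_s\rangle=\sum_\tau\int\langle\nabla a_0,\nabla b_0\rangle=0.$$
The inequality $\|\nabla\mathsf H_sh\|^2/\mathsf H_sh\le\mathsf H_s(\|\nabla h\|^2/h)$ gives $U(0)\le U(s)$ and $V(s)\le V(0)$.

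The heat equations for $a_s$ and $b_s$ imply
$$\big(\partial_s+\tfrac12\Delta+u\cdot\nabla\big)u=0,\qquad\big(\partial_s-\tfrac12\Delta-v\cdot\nabla\big)v=0,$$
$$\partial_s(a_sb_s)=\tfrac12\Delta(a_sb_s)-\operatorname{div}(a_sb_su)=-\tfrac12\Delta(a_sb_s)+\operatorname{div}(a_sb_sv).$$
Integrating by parts, we obtain
$$U'=\frac1d\,\mathbb E\|\nabla u\|_F^2,\qquad V'=-\frac1d\,\mathbb E\|\nabla v\|_F^2.\tag{9}$$

Also, $\mathbb E\operatorname{tr}\nabla u=-\mathbb E\langle u,g\rangle=-dU$, and likewise $\mathbb E\operatorname{tr}\nabla v=-dV$. By Cauchy–Schwarz, $U'\ge U^2$ and $V'\le-V^2$. With $h_s(x)=x/(1+sx)$, integration yields
$$U(0)\le h_s(U(s)),\qquad V(s)\le h_s(V(0)).\tag{10}$$

**Step 3: the transcript reveals little of $\Pi$.** Put $\Gamma=\mathbb E[\Pi-\alpha I\mid\tau,X_s]$. Condition on $X_s$, which is independent of $\Pi$. If a transcript has conditional probability $p_\tau$, then Jensen's inequality and (Haar) give, for every $k>0$,
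$$k\|\Gamma\|_F^2\le\ln\frac1{p_\tau}+\frac{C_0k^2\|\Gamma\|_F^2}d.$$
Take $k=d/(2C_0)$ and average over the at most $2^{TS}$ transcripts. This gives
$$\mathbb E\|\Gamma\|_F^2\le D:=\frac{4C_0TS}d.\tag{11}$$

**Step 4: integration by parts along the kernel.** Let $\Pi^\perp=I-\Pi$. The function $a_s(w;\Pi)$ depends on $w$ only through $\Pi w$, so $\Pi^\perp\nabla a_s(w;\Pi)=0$. For a field $\psi(\tau,w)$ that is a linear combination of $u$ and $v$, we therefore have
$$\mathbb E\big[\operatorname{tr}(\Pi^\perp\nabla\psi)+\langle\psi,\Pi^\perp v\rangle\big]=0.$$
Ordinary integration by parts gives $\mathbb E[\operatorname{tr}\nabla\psi+\langle\psi,g\rangle]=0$. Subtract $1-\alpha$ times this identity from the previous one. With $r=\Pi^\perp v-(1-\alpha)g$, the result is
$$\mathbb E\langle\psi,r\rangle=\mathbb E\operatorname{tr}(\Gamma\nabla\psi).\tag{12}$$

Choose $\psi=(2\alpha-1)v-2(1-\alpha)u$. Since $\|\Pi^\perp v\|^2=\langle v,\Pi^\perp v\rangle$, expanding the square gives
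$$0\le\|r\|^2=\langle\psi,r\rangle+(1-\alpha)\langle v,g\rangle-(1-\alpha)^2\|g\|^2.$$
Let $Z=(1-\alpha)U-\alpha V$. The last two terms have expectation $-(1-\alpha)dZ$. By (9), (11), (12) and Cauchy–Schwarz,
$$(1-\alpha)dZ\le\sqrt{Dd}\,\Big(|2\alpha-1|\sqrt{-V'}+2(1-\alpha)\sqrt{U'}\Big)\le\sqrt{\frac{Dd\,Z'}\alpha}.\tag{13}$$
The last step uses $Z'=(1-\alpha)U'-\alpha V'$ and $(2\alpha-1)^2/\alpha+4(1-\alpha)=1/\alpha$.

**Step 5: $Z$ cannot blow up.** By (9), $Z$ is nondecreasing. If $Z(s)>0$, then (13) gives
$$(-1/Z)'\ge\frac{\alpha(1-\alpha)^2d}D\qquad\text{on }[s,\eta).$$
The function $Z$ is finite on this interval, so $1/Z(s)\ge\alpha(1-\alpha)^2d(\eta-s)/D$. Whatever the sign of $Z(s)$, we conclude that
$$U(s)\le\frac\alpha{1-\alpha}V(s)+\frac\beta{\eta-s},$$
with $C=4C_0$ in the definition of $\beta$.

Finally, $h_s$ is increasing and $1$-Lipschitz, and
$$h_s\Big(\frac\alpha{1-\alpha}h_s(x)\Big)=\frac{\alpha x}{1-\alpha+sx}.$$
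Combining these facts with (10) proves the lemma for $s>0$. The case $s=0$ follows by taking a limit. ∎

### C.2 Proof of Lemma 3

Fix $\omega$ and take $s=\eta/(1+\sqrt\beta)$ in Lemma 2. Since
$$\frac{\alpha V}{1-\alpha+sV}-G(V)\le\frac{\eta-s}{s\eta}=\frac{\sqrt\beta}\eta,$$
we get $J_j\le G(1+\sum_{i\ne j}J_i)+\delta$.

We claim that $J_j\le(1+n\delta)\rho_j+\delta$ at all times. Initially $J_j=0$. A visit to $j$ changes only $J_j$ and $\rho_j$, and the induction hypothesis gives
$$1+\sum_{i\ne j}J_i\le(1+n\delta)\Big(1+\sum_{i\ne j}\rho_i\Big).$$
The claim follows because $G(kV)\le kG(V)$ for $k\ge1$. Summing gives $1+\sum_jJ_j\le(1+n\delta)R_T$.

Let $g_0$ be the score in (8). Integration by parts gives $\mathbb E\langle\hat x-x^\circ,g_0\rangle=d$. By Cauchy–Schwarz,
$$\mathbb E\|\hat x-x^\circ\|^2\ge\frac d{1+\sum_jJ_j}.$$
Averaging over $\omega$ completes the proof. ∎

In limits we apply this lemma with $\lfloor\alpha d\rfloor/d$ in place of $\alpha$. This is harmless because $R_T$ is continuous in $\alpha$.

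### C.3 Proof of Theorem 3

Fix an order $\pi'\in\{1,\dots,n\}^T$. Consider an auxiliary algorithm with this fixed order that does two things in parallel:

- It runs the finite-precision version of Algorithm 1, with output $\tilde x$.
- It simulates the given algorithm for as long as that algorithm's choices agree with $\pi'$.

The auxiliary algorithm uses $o(d^2)$ bits. Let $\mathcal F$ be the $\sigma$-field generated by its transcript and $\omega$, and put $\bar x=\mathbb E[x^\circ\mid\mathcal F]$. Lemmas 1 and 3 imply
$$\mathbb E\|\tilde x-\bar x\|^2=\mathbb E\|\tilde x-x^\circ\|^2-\mathbb E\|\bar x-x^\circ\|^2=o(d).$$
By Lemma 1 again, $\|\bar x-x^\circ\|^2/d\to1/R_T(\pi')$ in $L^1$.

The event $E=\{\pi=\pi'\}$ belongs to $\mathcal F$, and $\hat x\mathbf 1_E$ is $\mathcal F$-measurable. Therefore
$$\mathbb E\big[\mathbf 1_E\|\hat x-x^\circ\|^2\big]\ge\mathbb E\big[\mathbf 1_E\|\bar x-x^\circ\|^2\big]\ge\frac{d\,\mathbb P(E)}{R_T(\pi')}-o(d).$$
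Sum over the $n^T$ orders. Then subtract $\mathbb E\|x^*-x^\circ\|^2=d/R_*+o(d)$, using (Pyth) and Theorem 1. ∎

### C.4 Proof of Theorem 4

(a) Average the assumed guarantee over the ensemble (2). Theorems 1 and 3 and Lemma 4(iii) give
$$\varepsilon\ge\tfrac14(1-\lambda)\lambda^{1+2T/n}.$$
The quantity $4/(\lambda(1-\lambda))$ is bounded by a fixed power of $n\kappa$. For $C$ large enough, it is at most $\varepsilon^{-1/2}$. Hence $T\ge n\ln(1/\varepsilon)/(4\nu)$.

(b) Put $n'=4(B+1)$, $k=\lfloor n/n'\rfloor$, and
$$\kappa'=1+\frac{kn'}n(\kappa-1)\in\Big[\frac{\kappa+1}2,\kappa\Big].$$
Draw pairs $(\Pi_j,y_j)$, $j\le n'$, from the ensemble with parameters $(n',\kappa')$. For each $j$ in turn, the stream contains $k$ consecutive copies of
$$\frac{L-\mu}2\|\Pi_jx-y_j\|^2+\frac\mu2\|x\|^2.$$
Fill the remaining positions with $\frac\mu2\|x\|^2$, and regard them as part of block $n'$. Assumption 1 holds, and the average equals the objective of the $(n',\kappa')$ ensemble. The streaming algorithm is thus an algorithm for that ensemble.

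Divide each pass into four intervals of $B+1$ blocks. During one interval, only these blocks and the at most $B$ blocks buffered at its start can be visited. That is at most $2B+1$ blocks.

After a letter of the random word is matched, the next letter lies in this set with probability at most $2B/(n'-1)<1/2$. Each interval therefore contributes at most two matches in expectation. So $\mathbb E_\ell N_T\le8P$ for every admissible order.

As in (a), we get $\varepsilon\ge\frac14(1-\lambda)\lambda^{8P}$, where $\lambda=e^{-\nu}$ now corresponds to $(n',\kappa')$. Hence $P\ge\ln(1/\varepsilon)/(16\nu)$. ∎

### C.5 Proof of Theorem 5

**Reduction to two components.** Take two pairs $(\Pi_j,y_j)$ as in (2), with $\alpha=(1+\gamma)/2$ and $\eta=\sigma^2/9$. Let $O_j$ be a measurably chosen orthonormal basis of the range of $\Pi_j$.

By rotational invariance, a Gaussian $\alpha d\times d$ matrix has the law of $A_j=K_jO_j^\top$, for a square matrix $K_j$ independent of $\Pi_j$. Include $K_j$ and standard Gaussian vectors $\xi_j$ in $\omega$, and set
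$$b_j=A_jy_j+\big(\sigma^2I-\eta K_jK_j^\top\big)_+^{1/2}\xi_j.$$
If $\|K_j\|\le3$, then given $A_j$ and $x^\circ$ the vector $b_j$ has law $\mathcal N(A_jx^\circ,\sigma^2I)$. By (Gauss), the stacked data and $x^\circ$ are within total variation $2e^{-d/2}$ of the law in the theorem. The $P$ passes become $T=2P$ alternating visits.

**Success requires large Fisher information.** By (Gauss),
$$\mathbb E\|x_{\rm LS}-x^\circ\|^2\le\frac{2\sigma^2d}\gamma=\frac{\varepsilon^2d}{100}.$$
For large $d$, the bounds $\|x_{\rm LS}-x^\circ\|\le\varepsilon\sqrt d$ and $\|x^\circ\|\le2\sqrt d$ hold together with probability at least $0.98$. Hence, for some fixed $\omega$, the simulated algorithm satisfies
$$\mathbb P\big(\|\hat x-x^\circ\|\le4\varepsilon\sqrt d\big)\ge\tfrac12.$$

Let $\psi(w)$ be the projection of $w-\hat x$ onto the ball of radius $4\varepsilon\sqrt d$ about the origin. Its divergence equals $d$ inside that ball and is nonnegative outside. Put $J=1+J_1+J_2$. Integration by parts and (8) give
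$$\frac d2\le\mathbb E\operatorname{div}\psi=-\mathbb E\langle\psi,g_0\rangle\le4\varepsilon d\sqrt J.$$
Thus $J\ge1/(64\varepsilon^2)$.

**Fisher information grows slowly.** Suppose $PS\le c\gamma\varepsilon^2d^2$. Since $\alpha\in[1/2,3/4]$, a small universal $c$ ensures $\beta\le\eta$. Put $\theta=(1+\gamma)/(1-\gamma)\le3$.

Let $k_t$ be the value of $J_{i_t}$ after visit $t$, with $k_0=0$. Lemma 2 with $s=0$ gives
$$k_t\le\theta(1+k_{t-1})+1\le\theta k_{t-1}+4.$$
Since $\theta-1\ge2\gamma$, we have $k_t\le2\theta^t/\gamma$ and therefore $J\le5\theta^{2P}/\gamma$.

Combining the two bounds on $J$ gives $\theta^{2P}\ge\gamma/(320\varepsilon^2)$. The theorem follows because $2\ln\theta\le5\gamma$ for $\gamma\le1/2$. ∎
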